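# NOT ALL PRECISION IS REACHABLE ONLINE: SHARP RATIOS FOR WORST-CONTRAST INVERSE-PROPENSITY DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An experiment with $q$ prespecified contrasts spends its welfare best when it knows which units are still to come. Anonymous (2027) defines a full-horizon benchmark with this knowledge and pursues it by a round-by-round rule. We determine how closely any online rule can approach that benchmark. Our criterion is the largest inverse-propensity variance bound among the contrasts. Residual sizes and welfare gaps follow an arbitrary path and are revealed just before each assignment.

The round-by-round rule can lose a factor arbitrarily close to $q$, even when its prices are tuned in hindsight. If the benchmark value is known and welfare is unconstrained, the best possible factor is $1+\frac14\ln q$, to within $0.003$ for every $q$. With a known value and a hard welfare budget, it is $\frac14\ln q+O(\ln\ln q)$. If the budget is hard and the value is known only within a factor $\Gamma$, it is $(\frac14+o(1))\ln q\,\ln\Gamma$ as $q,\Gamma\to\infty$. The two budgeted lower bounds hold for the mean squared error of every estimator under every adaptive design. The matching rules are deterministic.

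## 1 INTRODUCTION

A retailer tests $q$ challenger messages against an incumbent and must report all $q$ effects. Customers arrive in changing segments. In some segments the response to a challenger is easy to predict, and in others it is noisy. A planner who knows the coming segments can protect a contrast early because it will be expensive later. The retailer has to randomize each customer on arrival.

Anonymous (2027), henceforth *the source*, formalizes the planner's task as a master problem: minimize the worst contrast's uncertainty over the whole horizon, subject to a welfare budget. Its algorithm replaces this problem by a minimax problem in each round, and it gives no bound on the resulting loss. We ask how large that loss is, and how much of it any online method must bear.

Adaptive Neyman allocation approaches the best fixed design for one contrast (Dai et al., 2023; Noarov et al., 2025). Multi-treatment efficiency bounds are attainable when units are identically distributed (Li & Simchi-Levi, 2026). Neither setting requires hedging among contrasts against an unknown path. Online load balancing does require such hedging, and its logarithmic ratios are well known (Azar et al., 1995; Aspnes et al., 1997; Kesselheim & Singla, 2020). Its lower bounds use linear costs, for which a ratio of at least $\ln q$ is unavoidable. We show that inverse-propensity costs have a different answer, four times smaller.

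Our contributions are:

1. **The loss of the existing rule.** With the best prices in hindsight, the source's unregularized rule has worst-case ratio exactly $q$. Entropy regularization toward the uniform distribution does not improve this (Proposition 2.1).
2. **A rule with the optimal constant.** A single certificate (Theorem 3.1) yields ratio $1+\frac14\ln q$ for a known benchmark value without a budget. It extends to hard budgets and unknown values (Theorems 4.1 and 4.2).
3. **Matching lower bounds.** Under a budget, no adaptive design and no estimator improves the leading constant. Uncertainty about the benchmark value multiplies the loss by $\ln\Gamma$ (Theorem 4.3 and Corollary 4.1).

Section 2 sets up the problem, Section 3 gives the rule, and Section 4 states the bounds. Appendix A compares earlier work, and Appendices B–D contain the proofs.

## 2 PROBLEM: A FULL-HORIZON BENCHMARK UNDER ONLINE ASSIGNMENT

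**Paths and rules.** There are $K$ arms, $q$ targets and $T$ rounds. A *path* specifies, for each round $t$:

- loads $w_{tja}\ge0$ for each target $j$ and arm $a$;
- gaps $\Delta_t(a)\ge0$, with $\Delta_t(a_t^\star)=0$ for some arm $a_t^\star$;
- a base distribution $p_t$ and an evaluation probability $\rho_t\in(0,1]$.

The path is arbitrary and fixed in advance. An *online rule* sees round $t$ of the path and then chooses a distribution $\nu_t$ on the arms. It may use past outcomes and private randomness. The arm $I_t$ is drawn from $\pi_t=(1-\rho_t)p_t+\rho_t\nu_t$. Put

$$
Q_{tj}(\nu_t)=\sum_a\frac{w_{tja}}{\pi_t(a)},\qquad R_t(\nu_t)=\rho_t\langle\nu_t,\Delta_t\rangle,\qquad Q_j=\sum_tQ_{tj},\qquad R=\sum_tR_t,
$$

with $0/0=0$ and $w/0=\infty$ for $w>0$. We call $R$ the *bill*. It is the part of the welfare loss that the evaluation design controls. For a budget $B>0$, the benchmark is

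$$
\Phi_B=\min_{\nu_1,\dots,\nu_T}\Big\{\max_jQ_j:\ R\le B\Big\}. \tag{2.1}
$$

The minimum is attained by lower semicontinuity. It is finite, because one can mix $e_{a_t^\star}$ with a little uniform mass.

**What the criterion measures.** Fix potential outcomes $Y_t(a)$, contrasts $c_j$ and predictable forecasts $\widehat Y_t(a)$. Let $\tau_j=\sum_{t,a}c_{ja}Y_t(a)$ and $\zeta_{tja}=c_{ja}\{Y_t(a)-\widehat Y_t(a)\}$. The augmented inverse-propensity-weighted (AIPW) estimator is

$$
\widehat\tau_j=\sum_t\Big\{\sum_ac_{ja}\widehat Y_t(a)+\frac{\zeta_{tjI_t}}{\pi_t(I_t)}\Big\}.
$$

Its error is a sum of martingale differences. Hence, whenever $\zeta_{tja}^2\le w_{tja}$,

$$
\mathbb E(\widehat\tau_j-\tau_j)^2\le\mathbb EQ_j. \tag{2.2}
$$

On the source's reference path, $w_{tja}=\zeta_{tja}^2$. Then $Q_j$ is the quantity that its allocation rule uses and its studentized interval estimates. Its master problem (3.0) subtracts the design-free term $\sum_t(\sum_a\zeta_{tja})^2$ from $Q_j$.

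If $s$ is the largest of these terms, the master value lies in $[\Phi_B-s,\Phi_B]$, up to the normalization $T^{-2}$. Our lower bounds on mean squared error therefore apply to it directly, and our upper bounds apply with the same leading constant when $s=o(\Phi_B)$. For example, suppose residuals are bounded, the total welfare allowance is $o(T)$, and some target has $\max_aw_{tja}\Delta_t(a)$ bounded below. Then $s=O(T)$, while Cauchy–Schwarz gives $\Phi_B/T\to\infty$.

**The optimal ratio.** The rule is told numbers $v>0$ and $\Gamma\ge1$ such that $v\le\Phi_B\le\Gamma v$. Let $\mathcal R(q,\Gamma)$ be the infimum of all $r$ with the following property: for every $(K,T,B,v)$, some online rule achieves

$$
\mathbb ER\le B,\qquad \max_j\mathbb EQ_j\le r\,\Phi_B
$$

on every such path, whatever the outcomes. Let $\mathcal R_0(q,\Gamma)$ be the same quantity for paths with zero gaps, where the budget plays no role. We write $\mathcal R_0(q,\infty)$ when the rule is told nothing about $\Phi_B$.

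**Example 2.1 (Two challengers, two segments).** *Take zero gaps and $\rho_t=1$, and let target $j$ load only challenger $j$. The first round has loads $(1,1)$. The second has loads $(2,0)$ or $(0,2)$. The best online choice splits the first round evenly and ends with worst load $4$. A planner gives probability $1/\sqrt2$ to the challenger that will be loaded again, and both targets end at $2+\sqrt2$. The ratio is $4-2\sqrt2=1.1715\ldots$*

**Why round-by-round minimax fails.** After absorbing its look-ahead factor into the price $\lambda_t$, the source's design-based rule (3.2)–(3.3) is

$$
\nu_t\in\arg\min_\nu\Big\{\max_jQ_{tj}(\nu)+\lambda_tR_t(\nu)+\kappa_t\,\mathrm{KL}(\nu\Vert\omega)\Big\}. \tag{2.3}
$$

**Proposition 2.1 (The ratio of the round-by-round rule).** *Let $\omega$ be uniform. For every $r<q$ there is a path on which every budget-feasible run of (2.3), with any $\lambda_t,\kappa_t\ge0$, has $\max_jQ_j>r\Phi_B$. This also holds with zero gaps. Conversely, on every path, some budget-feasible run with constant $\lambda_t$ and $\kappa_t=0$ has $\max_jQ_j\le q\Phi_B$.*

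The rule equalizes the contrasts within each round. A contrast that is almost free to protect is then charged as much variance as the hardest one.

The source also has a model-based criterion, $\max_jc_j^\top M^{-1}c_j$ with $M=\sum_{t,a}\pi_t(a)x_{ta}x_{ta}^\top$. For arbitrary feature paths, this criterion admits no ratio that depends only on the dimension and $q$.

**Proposition 2.2 (The model-based benchmark is out of reach).** *For every $T\ge2$ there is a family of paths with two arms, bounded features in $\mathbb R^2$, one target and $B=1$, each with model-based benchmark $4$. Every online rule with $\mathbb ER\le1$ on this family has $\mathbb E\,c^\top M^{-1}c\ge(T-1)/2$ on one of its paths.*

The rest of the paper concerns (2.1).

## 3 SQUARE-ROOT PRICING

What should replace equalization within a round? As in online load balancing, we give more weight to targets that have already accumulated more variance. The extra structure here is that $b^2/\pi$ is jointly convex in $(b,\pi)$. We therefore write each weight as a square and do the accounting in its square root.

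The rule takes a unit $u>0$, a welfare price $\lambda\ge0$, and continuous nondecreasing functions $b_j:[0,\infty)\to(0,\infty)$. Let $\bar b_j(s,x)=\int_0^1b_j(s+yx)\,dy$ be the average of $b_j$ on $[s,s+x]$.

> **Algorithm 1 (Square-root pricing).** Set $S_{0j}=0$. In round $t$, choose any
> $$\nu_t\in\arg\min_\nu\Big\{\sum_j\int_0^{Q_{tj}(\nu)/u}\bar b_j(S_{t-1,j},x)^2\,dx+\lambda R_t(\nu)\Big\},\tag{3.1}$$
> and set $S_{tj}=S_{t-1,j}+Q_{tj}(\nu_t)/u$.

Each step is a convex program. Averaging $b_j$ over the step removes any need for individual rounds to be small. Define

$$
\psi_j(s)=\Big(\int_0^sb_j\Big)^2-\int_0^sb_j^2.
$$

**Theorem 3.1 (Square-root certificate).** *Let $\nu^*$ be any full-horizon design with $\max_jQ_j^*\le u$ and bill $R^*$. Then Algorithm 1 satisfies*

$$
\sum_j\psi_j(Q_j/u)+\lambda R\le\lambda R^*. \tag{3.2}
$$

Constant weights already improve on (2.3). The design that minimizes $\sum_jQ_j$ subject to $R\le B$ is a run of Algorithm 1 with $b_j\equiv1$, $u=\Phi_B$, and $\lambda$ its Lagrange multiplier. Complementary slackness and (3.2) give $\sum_j(Q_j/u-\frac12)^2\le q/4$. So replacing the maximum in the unregularized rule (2.3) by a sum, with the price still tuned in hindsight, lowers the ratio from $q$ to at most $(1+\sqrt q)/2$.

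The certificate also explains the constant $\frac14$. Since $\psi'=b\,(2\int_0^sb-b)$, the function $b$ can grow like $e^{2s}$ without lowering $\psi$. The weights $b^2$ can therefore grow like $e^{4s}$.

## 4 THEORY: ATTAINING AND PRICING THE BENCHMARK

### 4.1 A known benchmark value

How much is lost when the attainable precision is known but the path is not?

**Theorem 4.1 (Known value).** *Suppose the rule knows $v>0$ with $\Phi_B\le v$.*

*(i) With zero gaps, a deterministic online rule has $\max_jQ_j\le(1+\frac14\ln q)\,v$.*

*(ii) With arbitrary gaps, for every $\varepsilon>0$ a deterministic online rule has $R\le B$ and*
$$
\max_jQ_j\le(1+\varepsilon)\Big\{1+\tfrac14\ln\big(q(1+1/\varepsilon)\big)\Big\}\,v.
$$

For two challengers, part (i) gives $1.1732\ldots$, so Example 2.1 is almost the worst path. For $100$ challengers, part (i) gives less than $2.16$. Part (ii) with $\varepsilon=0.1$ gives less than $3.03$. The ratio of (2.3) is $100$.

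### 4.2 An unknown benchmark value

Without the value, the rule cannot tell whether today's variance is large enough to deserve welfare. Restarting each time a guess doubles would lose a constant factor. We instead use closely spaced guesses and carry the weights from one guess to the next.

**Theorem 4.2 (Unknown value).** *For each $\varepsilon\in(0,1)$ there is a constant $c_\varepsilon$, depending only on $\varepsilon$, such that deterministic rules achieve*

$$
\mathcal R(q,\Gamma)\le\frac{(1+\varepsilon)e^\varepsilon}{4(1-\varepsilon)^2}(\ln q+c_\varepsilon)(\ln\Gamma+c_\varepsilon),
\qquad
\mathcal R_0(q,\infty)\le\frac{e^\varepsilon}{4(1-\varepsilon)}(\ln q+c_\varepsilon).
$$

### 4.3 Necessity for every estimator

Could a biased estimator, or a design that reacts to outcomes, avoid these losses? Consider the following *campaigns*. There is an incumbent $0$ and there are challengers $1,\dots,q$. The targets are $c_j=e_j-e_0$, the base distribution is $e_0$, and $\rho_t=\rho$ is constant. The announced gap is $0$ for the incumbent and $1$ for each challenger. Outcomes are

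$$
Y_t(0)=1,\qquad Y_t(j)=r_{tj}\,\xi_{tj},\qquad \xi_{tj}\in\{-1,1\}.
$$

The sizes $r_{tj}\ge0$ are announced online, and the sign array $\xi$ is fixed and unknown. With forecasts $1$ for the incumbent and $0$ for the challengers, the only nonzero loads are $w_{tjj}=r_{tj}^2$. By (2.2), a planner who knows the path attains mean squared error at most $\Phi_B$ on every sign array. Put

$$
C_q=\sum_{k=1}^q\big(\sqrt k-\sqrt{k-1}\big)^2.
$$

**Theorem 4.3 (Lower bound for all designs and estimators).** *Define $L$ in either of two ways.*

*(i) Let $\Gamma=1$ and $L=C_q$.*

*(ii) Let $\varepsilon>0$, let $1\le h\le q$ be an integer, and put $D=(1-e^{-\varepsilon h/2})^{-2}(1-e^{-\varepsilon})^{-1}$. For $\Gamma>D$, let*
$$L=\frac{C_{\lfloor q/h\rfloor}\,\ln(\Gamma/D)}{\varepsilon D}.$$

*For every $0<r<L$ there are $T,B,v$ and a finite family of campaign paths with $v\le\Phi_B\le\Gamma v$ for which the following holds. Take any online rule with $\mathbb ER\le B$ on all these paths and sign arrays, and any estimators $\widehat\tau_j$. Then some path, sign array and target satisfy*
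$$
\mathbb E(\widehat\tau_j-\tau_j)^2>r\,\Phi_B.
$$
*In particular, $\mathcal R(q,\Gamma)\ge L$.*

**Corollary 4.1 (The online frontier).** *For every $q\ge1$,*

$$
C_q\le\mathcal R_0(q,1)\le1+\tfrac14\ln q<C_q+0.003.
$$

*As $q\to\infty$,*

$$
\mathcal R(q,1)=\tfrac14\ln q+O(\ln\ln q),\qquad \mathcal R_0(q,\infty)=\big(\tfrac14+o(1)\big)\ln q.
$$

*As $q,\Gamma\to\infty$, at any relative rate,*

$$
\boxed{\ \mathcal R(q,\Gamma)=\big(\tfrac14+o(1)\big)\ln q\,\ln\Gamma.\ }
$$

For the retailer, not knowing the benchmark value costs nothing to first order when welfare is unconstrained. Under a hard budget it multiplies the loss by $\ln\Gamma$.

## 5 DISCUSSION

For a known benchmark value, the source's allocation rule can be improved from ratio $q$ to ratio $(\frac14+o(1))\ln q$, and no further. Given only a hard budget, no method has a bounded ratio, even for one contrast: take $h=1$ and $\Gamma\to\infty$ in Theorem 4.3.

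These are worst-case statements over arrival paths, and they do not limit what is possible with identically distributed arrivals. The upper bounds assume that the current loads and gaps are available, as they are on the source's reference path. We do not determine whether the $\ln\ln q$ term is necessary. Nor do we determine the optimal ratio for the exact variance when the subtracted term $s$ is comparable to $\Phi_B$.

## A CLOSEST WORK AND CONTRIBUTION BOUNDARY

The benchmark, the mixture of base and evaluation distributions, and rule (2.3) come from the source. Its main lower bound concerns a stationary Gaussian model and does not address the unknown path. Chen & Zheng (2018) obtain a constant ratio for budgeted inverse-propensity estimation of one mean when units arrive in random order. Li & Simchi-Levi (2026) derive the sum-of-variances allocation for total squared error. Section 3 bounds the worst-contrast ratio of that allocation.

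Several ideas come from online algorithms:

- Exponential weights for load balancing go back to Aspnes et al. (1997). Kesselheim et al. (2026) give a recent treatment of the fractional problem with linear costs.
- Randomly shrinking sets are the classical hard instance (Azar et al., 1995).
- Stopping at an unknown scale produces the logarithmic loss in adversarial bandits with knapsacks (Immorlica et al., 2019).
- Kesselheim & Singla (2020) prove a tight order $\log d\,\log T$ for that problem with $d$ resources. This is the closest precedent for our product formula. Their costs are linear and are revealed after the action, and their comparator is a fixed distribution.

The passage to arbitrary estimators is a van Trees argument (Gill & Levit, 1995).

Logarithmic orders for the upper bounds are thus to be expected. What is new is the certificate (3.2), which goes below the $\ln q$ barrier of linear costs, together with the lower bounds for inverse-propensity design and the matching constants.

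## B PROOFS OF THE MOTIVATING FAILURES

*Proof of Proposition 2.1.* Take $T=q$, $\rho_t=1$, $B=1$ and a small $\delta>0$. Use an incumbent with gap $0$, $q$ challengers with gap $1$, and $K'\ge q^2/\delta^2$ idle arms with gap $1$ and no load. Target $j$ loads only challenger $j$, with $w_{tjj}=1$ if $t=j$ and $w_{tjj}=\delta^2$ otherwise.

Put $Z=1+(q-1)\delta$. The design $\pi_t(j)=\sqrt{w_{tjj}}/(qZ)$, with the remaining mass on the incumbent, has bill $1$ and $Q_j=qZ^2$. So $\Phi_B\le qZ^2$.

Now consider a budget-feasible run of (2.3). Suppose that in some round $t$ a target $j$ does not attain the maximum.

- If $\kappa_t=0$, moving a little mass from $j$ to the maximizing challengers lowers the objective. This contradicts optimality.
- If $\kappa_t>0$, moving a little mass from $j$ to an idle arm of smaller mass would lower the KL term and leave the other terms unchanged. So no idle arm has smaller mass. Hence $\nu_t(j)\le1/K'$ and $Q_j\ge\delta^2K'\ge q^2$.

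Otherwise every target attains the maximum in every round. Then $Q_j=\sum_t1/\nu_t(t)\ge q^2$, because $\sum_t\nu_t(t)\le1$. In all cases the ratio is at least $q/Z^2$, which tends to $q$ as $\delta\to0$.

With zero gaps, the design $\pi_t(j)=\sqrt{w_{tjj}}/Z$ gives $\Phi_B\le Z^2$. The same case analysis, now with $\nu_t(t)\le1$, gives $\max_jQ_j\ge q$.

For the converse, minimize $\sum_t\max_jQ_{tj}$ subject to $R\le B$. This objective is at least $\max_jQ_j$, and at an optimizer of (2.1) it is at most $\sum_jQ_j\le q\Phi_B$. Slater's condition gives a multiplier $\lambda$. The Lagrangian separates over rounds, so the minimizer is a run of (2.3) with $\lambda_t=\lambda$ and $\kappa_t=0$. ∎

*Proof of Proposition 2.2.* Take $\rho_t=1$ and $c=e_1$. The incumbent has feature $0$ and gap $0$. The challenger has gap $1$, and we write $\pi_t$ for its propensity. On path $k\in\{1,\dots,T-1\}$, its feature is $(0,2^{(t-T)/2})$ for $t\le k$, then $(1,2^{(k-T)/2})$ for $t=k+1$, and $0$ afterwards. Inverting the $2\times2$ matrix gives

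$$
c^\top M^{-1}c=\frac1{\pi_{k+1}}+\frac1{P_k},\qquad P_k=\sum_{t\le k}2^{t-k}\pi_t,
$$

with value $\infty$ if $M$ is singular. The budget forces $\pi_{k+1}+P_k\le1$. So the benchmark is $4$, attained at $\pi_k=\pi_{k+1}=\frac12$.

Path $k$ agrees with path $T-1$ through round $k$, so an online rule has the same $\mathbb EP_k$ on both. On path $T-1$ we have $\sum_k\mathbb EP_k\le2\sum_t\mathbb E\pi_t\le2$. Some $k$ therefore has $\mathbb EP_k\le2/(T-1)$, and Jensen's inequality finishes the proof. ∎

## C CERTIFICATE AND ATTAINABILITY PROOFS

### C.1 The certificate

*Proof of Theorem 3.1.* The objective in (3.1) is lower semicontinuous. It is finite at the uniform $\nu$, and it is infinite if a loaded arm has zero propensity. So a minimizer exists and gives every loaded arm positive propensity. Write

$$
\ell_{tj}=Q_{tj}(\nu_t)/u,\qquad \ell^*_{tj}=Q_{tj}(\nu_t^*)/u,\qquad b_{tj}=\bar b_j(S_{t-1,j},\ell_{tj}).
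$$

The derivative of the objective at $\nu_t$ in the direction $\nu_t^*-\nu_t$ is nonnegative. With the sum running over pairs with $w_{tja}>0$, this says

$$
\sum_{j,a}\frac{w_{tja}}u\,b_{tj}^2\Big\{\frac{\pi_t^*(a)}{\pi_t(a)^2}-\frac1{\pi_t(a)}\Big\}\le\lambda(R_t^*-R_t).
$$

For any real $z$, expanding $(b\sqrt{\pi^*}/\pi-z/\sqrt{\pi^*})^2\ge0$ gives $b^2\pi^*/\pi^2\ge2zb/\pi-z^2/\pi^*$. Hence, for all $z\in\mathbb R^q$,

$$
\sum_j(2z_jb_{tj}-b_{tj}^2)\,\ell_{tj}+\lambda R_t\le\sum_jz_j^2\,\ell_{tj}^*+\lambda R_t^*. \tag{C.1}
$$

The number $b_{tj}$ is the average of $b_j$ on $[S_{t-1,j},S_{tj}]$. Telescoping and Jensen's inequality give

$$
\sum_tb_{tj}\ell_{tj}=\int_0^{S_{Tj}}b_j,\qquad \sum_tb_{tj}^2\ell_{tj}\le\int_0^{S_{Tj}}b_j^2.
$$

Sum (C.1) over $t$ with $z_j=\int_0^{S_{Tj}}b_j$, and use $\sum_t\ell_{tj}^*\le1$. Since $S_{Tj}=Q_j/u$, this is (3.2). ∎

**Lemma C.1 (Removing a budget overrun).** *Run a rule internally and deploy $(\nu_t+\varepsilon e_{a_t^\star})/(1+\varepsilon)$ in place of $\nu_t$. The bill is divided by $1+\varepsilon$, and each $Q_j$ is multiplied by at most $1+\varepsilon$.*

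*Proof.* The arm $a_t^\star$ has zero gap, and every deployed propensity is at least $\pi_t(a)/(1+\varepsilon)$. ∎

### C.2 A known value

*Proof of Theorem 4.1.* Take $u=v$. For a constant $M\ge1$, give every target the function

$$
b(s)=2\min\big\{\max(1,e^{2s-1}),\sqrt M\big\},
$$

and put $s_M=\frac12+\frac14\ln M$. We compute $\psi$ on three intervals.

- On $[0,\frac12]$, $\psi(s)=4s^2-4s\ge-1$, with equality at $\frac12$.
- On $[\frac12,s_M]$, $\int_0^sb=b(s)/2$. So $\psi'=0$ and $\psi=-1$.
- For $s\ge s_M$, $\int_0^sb=\sqrt M\{1+2(s-s_M)\}$. So $\psi(s)=-1+4M(s-s_M)^2$.

Theorem 3.1, applied with an optimizer of (2.1), gives

$$
4M\sum_j(Q_j/v-s_M)_+^2+\lambda R\le q+\lambda B.
$$

Choose $M=q+\lambda B$. Then $Q_j/v\le s_M+\frac12=1+\frac14\ln M$ for every $j$.

For (i), take $\lambda=0$. For (ii), take $\lambda=q/(\varepsilon B)$. The display then also gives $R\le(1+\varepsilon)B$, and Lemma C.1 completes the proof. ∎

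### C.3 An unknown value

*Proof of Theorem 4.2.* Put

$$
h=\lceil\varepsilon^{-1}\ln(1/\varepsilon)\rceil,\quad N=\lceil\varepsilon^{-1}\ln\Gamma\rceil,\quad n=N+h,\quad \Lambda=\frac{\varepsilon n}{1-\varepsilon},\quad c_\varepsilon=\frac{\ln(8h/\varepsilon^3)}{1-e^{-\varepsilon}},
$$

and $x_k=ve^{\varepsilon k}$. Let $\Phi^t$ be the value of (2.1) for the first $t$ rounds, with the full budget $B$. It is nondecreasing in $t$, and the rule can compute it before choosing $\nu_t$. Assign round $t$ to *phase* $k$, where $k\ge0$ is least with $\Phi^t\le x_k$. The phases $0,\dots,N$ are consecutive intervals of rounds, some possibly empty.

*Step 1: comparators that share one budget.* For $0\le i<n$, choose a design $\nu^{(i)}$ for the rounds of phases at most $i$, with bill at most $B$ and with every $Q_j\le x_i$. For $t$ in phase $k$, set

$$
\nu_t^*=\frac1n\sum_{i=k}^{k+h-1}\nu_t^{(i)}+\Big(1-\frac hn\Big)e_{a_t^\star}.
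$$

These designs appear only in the analysis. If $R^*_{[k]}$ is the bill of $\nu^*$ in phase $k$, then

$$
R_{[k]}^*\le hB/n,\qquad \sum_kR_{[k]}^*\le B. \tag{C.2}
$$

Let $X=\sum_{i=k}^{k+h-1}1/x_i$, so that $X\ge(1-\varepsilon)/(\varepsilon x_k)$. The numbers $\vartheta_i=1/(Xx_i)$ sum to one, so Cauchy–Schwarz gives

$$
\frac1{\pi_t^*(a)}\le\frac n{\sum_i\pi_t^{(i)}(a)}\le n\sum_i\frac{\vartheta_i^2}{\pi_t^{(i)}(a)}.
$$

Therefore, in phase $k$, the design $\nu^*$ adds at most $n\sum_i\vartheta_i^2x_i=n/X\le\Lambda x_k$ to each $Q_j$.

*Step 2: the rule in one phase.* Let $\gamma=2(1-\varepsilon)$ and $u_k=\Lambda x_k$. Let $V_{kj}$ be the sum of the rule's $Q_{tj}$ through phase $k$, with $V_{-1,j}=0$. Define

$$
\omega_j=e^{2\gamma V_{k-1,j}/u_k},\qquad W_k=\sum_j\omega_j,\qquad W_k'=\sum_je^{2\gamma V_{kj}/u_k}.
$$

In phase $k$, start Algorithm 1 afresh with

$$
u=u_k,\qquad b_j(s)=\gamma\sqrt{\omega_j}\,e^{\gamma s},\qquad \lambda=\frac{2nW_k}{\varepsilon^2B}.
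$$

Writing $E=e^{\gamma s}$, we have

$$
\psi_j(s)=\omega_j\{(E-1)^2-(1-\varepsilon)(E^2-1)\}\ge\omega_j\Big(\frac\varepsilon2E^2-\frac2\varepsilon\Big).
$$

By Step 1, Theorem 3.1 applies to this phase. If $R_{[k]}$ is the rule's bill in the phase, then

$$
\frac\varepsilon2W_k'+\lambda R_{[k]}\le\frac2\varepsilon W_k+\lambda R_{[k]}^*.
$$

Together with (C.2), this gives

$$
R_{[k]}\le R_{[k]}^*+\varepsilon B/n,\qquad W_k'\le(8h/\varepsilon^3)\,W_k. \tag{C.3}
$$

Both inequalities also hold for an empty phase.

*Step 3: combining the phases.* There are $N+1\le n$ phases, so (C.2) and (C.3) give $R\le(1+\varepsilon)B$.

Let $H_k=\ln(W_k'/q)$ and $H_{-1}=0$. Since $u_k=e^\varepsilon u_{k-1}$, concavity of $y\mapsto y^{e^{-\varepsilon}}$ gives $\ln(W_k/q)\le e^{-\varepsilon}H_{k-1}$. Hence

$$
H_k\le e^{-\varepsilon}H_{k-1}+\ln(8h/\varepsilon^3),
$$

and $H_k\le c_\varepsilon$ for all $k$.

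If $k$ is the phase of round $T$, then $x_k\le e^\varepsilon\Phi_B$. Consequently

$$
\max_jQ_j\le\frac{u_k(\ln q+c_\varepsilon)}{2\gamma}\le\frac{e^\varepsilon\Lambda}{4(1-\varepsilon)}(\ln q+c_\varepsilon)\,\Phi_B.
$$

Finally, $\varepsilon n\le\ln\Gamma+\ln(1/\varepsilon)+2\varepsilon\le\ln\Gamma+c_\varepsilon$. Lemma C.1 now gives the first claim.

*Zero gaps.* Let $v$ be the first positive $\Phi^t$; earlier rounds carry no load. Allow arbitrarily many phases. In phase $k$, take $\Lambda=1$, $\lambda=0$ and comparator $\nu^{(k)}$. The bound on $W_k'$ in (C.3) still holds, and so does the bound on $\max_jQ_j$ in Step 3. This is the second claim. ∎

## D LOWER BOUNDS

### D.1 Nested blocks

Fix $p\ge1$. Let $\beta_k=\sqrt k-\sqrt{k-1}$, let $s_k=\beta_k-\beta_{k+1}$ for $k<p$, and let $s_p=\beta_p$. These numbers are positive and satisfy

$$
\sum_{k=i}^ps_k=\beta_i,\qquad \sum_{i=1}^k\beta_i=\sqrt k,\qquad \sum_{k=1}^ps_k\sqrt k=\sum_{i=1}^p\beta_i^2=C_p. \tag{D.1}
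$$

A *block of scale $y$* on a group of $p$ challengers is built as follows. Rank the group uniformly at random. Run stages $k=p,p-1,\dots,1$, each lasting $n$ rounds. In stage $k$, the challengers of rank at most $k$ have

$$
r_{tj}=a_k/n,\qquad a_k=s_k\sqrt{y/C_p},
$$

and all other challengers have $r_{tj}=0$. We always take $n\ge B/\rho$.

**Lemma D.1 (A block in hindsight).** *With a bill $m\in(0,B]$, the least possible value of $\max_jQ_j$ on one block is $y/m$.*

*Proof.* In each round of stage $k$, give rank $i\le k$ the propensity $ms_k\beta_i/(nC_p)$, and put the remaining mass on the incumbent. The challenger mass in a round is at most $m/n\le\rho$, so this is feasible. By (D.1), the bill is $m$, and rank $i$ accumulates $\sum_{k\ge i}ys_k/(m\beta_i)=y/m$.

Conversely, suppose a design spends $m_i$ on rank $i$. By Cauchy–Schwarz, that rank accumulates at least $(\sum_{k\ge i}a_k)^2/m_i=y\beta_i^2/(C_pm_i)$. If all these values are at most $x$, then $m\ge\sum_im_i\ge y/x$. ∎

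We next put a prior on the signs. Fix $\delta\in(0,1)$ and a continuously differentiable density on $[-\delta,\delta]$ that vanishes at the endpoints and has finite Fisher information $J$. For every block, stage and challenger, draw an independent parameter $\theta$ from this density. Given the parameters, draw the signs independently, each with the corresponding mean $\theta$. Let $\bar\tau_j$ be the mean of $\tau_j$ given the path and the parameters.

**Lemma D.2 (A block online).** *Let the path consist of blocks with independent rankings, possibly followed by rounds without load. Fix one block, of scale $y$, and let $j^*$ be its challenger of rank one. Let $\bar m$ be an online rule's expected number of challenger assignments during that block. Then, for any estimators,*

$$
\mathbb E(\widehat\tau_{j^*}-\bar\tau_{j^*})^2\ge\frac{(1-\delta^2)\,C_p\,y}{\bar m+Jp^2}.
$$

*Here all expectations include the rankings and the prior.*

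*Proof.* We may assume the left side is finite. First condition on the path. Let $\theta_k$ be the parameter of $j^*$ in stage $k$ of the block, and let $N_k$ count the assignments to $j^*$ in that stage. Let $G_k$ be the derivative in $\theta_k$ of the log joint density of the parameters and the data.

The assignment kernels do not depend on the parameters. So $G_k$ is the prior score of $\theta_k$ plus the sum of $\xi/(1+\theta_k\xi)$ over the $N_k$ observed signs. Given the parameters, these summands are martingale differences with conditional variance $1/(1-\theta_k^2)$. The prior scores are independent and centered. Hence the $G_k$ are orthogonal, and

$$
\mathbb E(G_k^2\mid\text{path})\le\frac{\mathbb E(N_k\mid\text{path})+J}{1-\delta^2}.
$$

Since $\partial\bar\tau_{j^*}/\partial\theta_k=a_k$, integration by parts gives $\mathbb E\{(\widehat\tau_{j^*}-\bar\tau_{j^*})G_k\mid\text{path}\}=a_k$. Apply Bessel's inequality, and then Jensen's inequality over paths:

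$$
\mathbb E(\widehat\tau_{j^*}-\bar\tau_{j^*})^2\ge(1-\delta^2)\sum_k\frac{a_k^2}{\mathbb EN_k+J}.
$$

Given everything observed through stage $k$, the challenger $j^*$ is uniform among the $k$ challengers loaded in that stage. So $\mathbb EN_k\le\bar m_k/k$, where $\bar m_k$ is the expected number of challenger assignments in stage $k$. Cauchy–Schwarz and (D.1) now give

$$
\sum_k\frac{ka_k^2}{\bar m_k+Jk}\ge\frac{(\sum_ka_k\sqrt k)^2}{\bar m+Jp^2}=\frac{C_p\,y}{\bar m+Jp^2}.\qquad∎
$$

### D.2 Stopping at an unknown scale

*Proof of Theorem 4.3.* We first prove (ii).

*The paths.* Put $p=\lfloor q/h\rfloor$, and form $h$ disjoint groups of $p$ challengers. Let $N=\lfloor\varepsilon^{-1}\ln(\Gamma/D)\rfloor$ and $T=(N+1)pn$. Block $l\in\{0,\dots,N\}$ has scale $y_l=e^{\varepsilon l}$ and uses group $l\bmod h$, with a fresh ranking. A path of *type $l$* runs blocks $0,\dots,l$ and has no load afterwards.

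*Their benchmarks.* Fix a path of type $l$. Let $Z_g$ be the sum of $\sqrt{y_i}$ over its blocks $i$ in group $g$. Give such a block the bill $B\sqrt{y_i}\,Z_g/\sum_{g'}Z_{g'}^2$. These bills sum to $B$. By Lemma D.1, every target then has $Q_j\le\sum_gZ_g^2/B$.

If $i$ is the last block in group $g$, then $Z_g\le\sqrt{y_i}/(1-e^{-\varepsilon h/2})$. Also $\sum_{i\le l}y_i\le y_l/(1-e^{-\varepsilon})$. Thus $\sum_gZ_g^2\le Dy_l$. Applying Lemma D.1 to block $l$ alone for the lower bound, we obtain

$$
y_l/B\le\Phi_B\le Dy_l/B. \tag{D.2}
$$

Since $Dy_N\le\Gamma$, all paths satisfy $v\le\Phi_B\le\Gamma v$ with $v=1/B$.

*The cost of each block.* Suppose that a rule and estimators have mean squared error at most $r\Phi_B$ for every path, sign array and target. We have $\sum_ks_k^2\le(\sum_ks_k)^2=1\le C_p$. So on paths of type $l$, under the prior,

$$
\mathbb E\{(\tau_j-\bar\tau_j)^2\mid\text{path}\}\le\sum_tr_{tj}^2\le\frac1n\sum_{i\le l}y_i\le\frac{Dy_l}n.
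$$

Let $j^*$ be the rank-one challenger of block $l$, and put $r'=(\sqrt r+\sqrt{B/n})^2$. Minkowski's inequality and (D.2) give

$$
\mathbb E(\widehat\tau_{j^*}-\bar\tau_{j^*})^2\le r'Dy_l/B.
$$

By Lemma D.2, the expected number $\bar m_l$ of challenger assignments in block $l$ satisfies

$$
\bar m_l+Jp^2\ge\frac{(1-\delta^2)\,C_p\,B}{r'D}.
$$

*Summing the costs.* The rule is online, so $\bar m_l$ is the same on paths of type $l$ and of type $N$. On paths of type $N$, the budget gives $\sum_l\bar m_l\le B$. Therefore

$$
\big(\sqrt r+\sqrt{B/n}\big)^2\ge\frac{(N+1)C_p}D\cdot\frac{1-\delta^2}{1+(N+1)Jp^2/B}.
$$

The first factor on the right is at least $L>r$. Choose $\delta$ small, then $B$ large, then $n$ large. The inequality is then false, which proves (ii).

For (i), use a single block of scale $1$ on all $q$ challengers. Lemma D.1 gives $\Phi_B=1/B$ on every path. The same argument applies with $p=q$, $N=0$ and $D=1$.

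In both cases, applying the result to the AIPW estimator and using (2.2) gives $\mathcal R(q,\Gamma)\ge L$. ∎

### D.3 The frontier

*Proof of Corollary 4.1.* *The lower bound with zero gaps.* Take $\rho_t=1$ and $p=q$, and rank the challengers uniformly at random. Use one round for each stage $k=q,\dots,1$, with load $w_{tjj}=s_k/\sqrt k$ on the challengers of rank at most $k$.

Give rank $i\le k$ the propensity $\beta_i/\sqrt k$ in stage $k$. By (D.1), this is a probability vector, and it gives $Q_j=1$ for every $j$. By symmetry, all rankings have the same benchmark value, which is at most $1$.

Under an online rule, the rank-one challenger $j^*$ is conditionally uniform among the $k$ loaded challengers in stage $k$. Their propensities sum to at most one, so $\mathbb E\{1/\pi_t(j^*)\}\ge k$. Thus $\mathbb EQ_{j^*}\ge\sum_ks_k\sqrt k=C_q$. This proves $\mathcal R_0(q,\infty)\ge\mathcal R_0(q,1)\ge C_q$. The upper bound on $\mathcal R_0(q,1)$ is Theorem 4.1(i).

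*The gap of $0.003$.* Let $f(x)=1/(2\sqrt x)$. Then

$$
1+\tfrac14\ln q-C_q=\sum_{k=2}^q\Big\{\int_{k-1}^kf^2-\Big(\int_{k-1}^kf\Big)^2\Big\}.
$$

The term $k=2$ equals $\frac14\ln2-(3-2\sqrt2)<0.0018$. By the Poincaré–Wirtinger inequality on a unit interval, each later term is at most $\frac19\int_{k-1}^k(f')^2$. These bounds sum to at most $\frac19\int_2^\infty(16x^3)^{-1}dx=1/1152<0.0009$. The total is below $0.003$.

*The asymptotics.* For $\mathcal R(q,1)$, combine Theorem 4.3(i) with Theorem 4.1(ii) at $\varepsilon=1/\ln q$. For $\mathcal R_0(q,\infty)$, combine the lower bound above with Theorem 4.2, letting $q\to\infty$ and then $\varepsilon\to0$.

For $\mathcal R(q,\Gamma)$, fix $\varepsilon\in(0,1)$ and take $h=\lceil\varepsilon^{-2}\rceil$ in Theorem 4.3(ii). As $q,\Gamma\to\infty$, that theorem and Theorem 4.2 give

$$
\frac1{4\varepsilon D}\le\liminf\frac{\mathcal R(q,\Gamma)}{\ln q\,\ln\Gamma}\le\limsup\frac{\mathcal R(q,\Gamma)}{\ln q\,\ln\Gamma}\le\frac{(1+\varepsilon)e^\varepsilon}{4(1-\varepsilon)^2}.
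$$

As $\varepsilon\to0$ we have $\varepsilon D\to1$, so both ends tend to $\frac14$. ∎
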